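# Learning Mixtures of Latent-Tree Ising Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for properly learning, in total variation distance, a mixture of any constant number of latent-tree Ising models. The trees are unknown and may all be different, and nothing is assumed about the edge weights or the mixing weights. The same holds for mixtures of Jukes–Cantor phylogenies. Earlier efficient algorithms handled a single tree or a mixture of product distributions, or needed nondegeneracy or randomness assumptions. Mixtures of trees are not identifiable, but we show that they are identifiable up to a short list. From the marginals on constantly many leaves, one can compute polynomially many candidates that approximate the correlation matrices of every decomposition of the mixture.

## 1 Introduction

Tree-structured graphical models are among the few families of high-dimensional distributions that remain efficiently learnable when some variables are hidden. For binary variables, the distribution at the leaves of an unknown tree can be learned in polynomial time with no conditions on its parameters [CGG01, CDDK23].

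A single tree is often too rigid a model. Different sites of a genome evolve at different rates, and different genes can follow different trees. The data then come from a *phylogenetic mixture*: each sample is drawn from one of $k$ latent-tree models, and we are not told which. Mixtures of trees are also a standard density model in machine learning [MJ00].

Two components are enough to break the usual methods. Pairwise correlations no longer form a tree metric, and Markov chain methods can be misled [MV05]. A mixture of two models on one tree can even have exactly the leaf distribution of a different tree [MS07]. Efficient algorithms have therefore relied on assumptions that separate the components [AHHK12, MR12, MR13]. The exception is the case of stars, that is, mixtures of product distributions, which can be learned for every constant $k$ [FOS08]. To our knowledge, it has been open whether a mixture of two arbitrary latent-tree Ising models can be learned in polynomial time.

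We pursue two goals, for every constant $k$.

1. **(Proper Learning):** Given samples from a mixture of $k$ latent-tree Ising models, output such a mixture that is $\epsilon$-close to it in total variation distance.
2. **(List Recovery):** Given approximate marginals of the mixture on constantly many leaves, output a short list that approximately contains the correlation matrices of its components.

We achieve both in polynomial time. The second goal is the substitute for identifiability, and it implies the first.

### 1.1 Results

A *latent-tree Ising model*, or simply a *model*, is given by a tree with leaves $1,\dots,n$ and edge weights $\theta_e\in[-1,1]$. The root receives a uniform sign. Across each edge $e$, the sign is multiplied by an independent $\pm1$ variable of mean $\theta_e$. We identify the model with the law $\mu$ of the leaf signs $x_1,\dots,x_n$, and write $\mu(ij)=\mathbb E_\mu[x_ix_j]$. In phylogenetics this is the Cavender–Farris–Neyman model.

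A *$k$-mixture* is a distribution $P=\sum_{\ell=1}^k w_\ell\mu_\ell$, where $w$ is a probability vector and the $\mu_\ell$ are models with the same leaves and arbitrary trees.

**Theorem 1.** *For every $k$ there are a constant $C_k$ and an algorithm with the following guarantee. Let $P$ be a $k$-mixture on $n$ leaves and let $\gamma\in(0,1/2]$. The algorithm receives the marginal probabilities of $P$ on all sets of at most $C_k$ leaves, each within $\gamma^{C_k}$. In time $(n/\gamma)^{C_k}$ it outputs a list of candidates $(\hat w,y)$. For every way of writing $P=\sum_\ell w_\ell\mu_\ell$ as a $k$-mixture, some candidate satisfies*

$$|\hat w_\ell-w_\ell|\le\gamma,\qquad |y_\ell(ij)-w_\ell\,\mu_\ell(ij)|\le\gamma\qquad\text{for all }\ell\text{ and all leaves }i\ne j .$$

By Hoeffding's inequality, $O_k(\gamma^{-2C_k}\log(n/\delta))$ samples provide this input with probability $1-\delta$.

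Suppose that the trees are binary, the edge weights are bounded away from $0$ and $\pm1$, and the mixing weights are at least inverse polynomial. Then inverse polynomial accuracy determines each tree [ESSW99]. So the list yields polynomially many $k$-tuples of trees, one of which is the true one, although $P$ need not determine which.

Our second result also covers the simplest model of DNA evolution. In a *Jukes–Cantor model* there are four states and the root is uniform. Edge $e$ keeps the state with probability $\theta_e\in[0,1]$ and otherwise resamples it uniformly.

**Theorem 2.** *For every $k$ there is an algorithm that uses $(n/\epsilon)^{O_k(1)}\log(1/\delta)$ time and samples and, with probability $1-\delta$, does the following.*

- **Ising mixtures:** *Given samples from a $k$-mixture $P$, it outputs a $k$-mixture $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$.*
- **Jukes–Cantor mixtures:** *Given samples from a mixture $P$ of $k$ Jukes–Cantor models, it outputs such a mixture $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$.*

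The exponents come from Ramsey's theorem and the Łojasiewicz inequality. They are very large, and we do not estimate them. Section 9 shows that the exponent in Theorem 1 must grow with $k$, and that Theorem 1 fails for arbitrary two-state transition matrices.

## 2 Technical Contributions – Proof Sketch

### 2.1 Preliminaries

For a set $S$ of leaves, write $\mu(S)=\mathbb E_\mu\prod_{v\in S}x_v$. All norms are $\ell_\infty$ norms. A marginal of a model is a model. So is the law obtained by duplicating a leaf, since the copy can be attached with edges of weight $1$. Hence any sequence of $d$ pairs of leaves, with repetitions allowed, gives an object of the following kind.

**Definition 1.** A *configuration* with $d$ blocks is a tuple $z=(w,\mu_1,\dots,\mu_k)$, where $w$ is a probability vector and the $\mu_\ell$ are models on leaves $i_1,j_1,\dots,i_d,j_d$. Its *mixture* is $\sum_\ell w_\ell\mu_\ell$. *Block* $t$ is the pair $\{i_t,j_t\}$, and its *value* is

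$$\mathrm{val}_t(z)=\big(w_\ell\,\mu_\ell(i_tj_t)\big)_{\ell\le k}.$$

### 2.2 Technical tools for bounding the ambiguity

One would like to guess the components on a few pairs of leaves and deduce their values on all other pairs. This is impossible. The uniform distribution is the average of two copies of itself. For any $i\neq j$, it is also the average of its conditionings on $x_i=x_j$ and on $x_i=-x_j$. These decompositions agree on every other pair.

What we can show is that such changes cannot be made independently in many places.

**Definition 2.** A set $S$ of blocks is *movable* for $z$ if there is a configuration $z'$ such that:

- $z'$ has the same weights and the same mixture as $z$;
- for each $\ell$, the $\ell$-th components of $z$ and $z'$ have the same joint marginal on the blocks outside $S$;
- $\mathrm{val}_t(z')\ne\mathrm{val}_t(z)$ for every $t\in S$.

**Proposition 3.** *There is a constant $D=D(k)$ such that, for every configuration, the family of movable sets has VC dimension less than $D$.*

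The proof uses statistics that depend on disjoint sets of edges in all $2k$ trees of $z$ and $z'$. Such statistics are independent within each component. Equality of the mixtures then forces the changes in their mean vectors to be pairwise orthogonal in $\mathbb R^k$, so at most $k$ of them change. The difficulty is that the trees are unrelated, and a short path in one may be long in another. We obtain suitable statistics by multiplying two similar ones, so that the long parts of their paths cancel. A correlation inequality then separates the two factors again.

### 2.3 Technical tools for building the list

Proposition 3 is an exact statement about constantly many leaves. The Łojasiewicz inequality therefore makes it robust, with a polynomial loss that does not depend on $n$.

From the robust statement we derive a leave-one-out predictor. It is given the mixture on $d$ pairs and the components on $d-1$ of them, which we call an *anchor*. It predicts the value of the remaining pair, and it is right for nine tenths of the choices of that pair. By the minimax theorem and a second VC bound, there are constantly many anchors whose median prediction is right on every pair of leaves. We enumerate these anchors and the components' marginals on them.

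## 3 Related Work

Learning a single latent tree in variation distance was initiated by Farach and Kannan [FK99]. Cryan, Goldberg and Goldberg [CGG01] removed all assumptions for two states. Choo, Dagan, Daskalakis and Kandiros [CDDK23] gave much better bounds for Ising models, and we use their algorithm to turn a correlation matrix into a model.

A mixture of $k$ models on a common tree is a Markov model with $2k$ hidden states and binary leaves. It violates the nonsingularity condition of Mossel and Roch [MR05], who showed that learning general singular models is as hard as learning noisy parities.

Much of the work on phylogenetic mixtures concerns identifiability. There are counterexamples [MS07, SV07], and positive results for generic parameters [APRS11, RS12]. Mossel and Roch gave efficient reconstruction for mixtures of suitably random trees [MR12], and for rates-across-sites models under regularity conditions [MR13]. Anandkumar, Hsu, Huang and Kakade [AHHK12] learn mixtures of fully observed trees under rank and separator conditions. Mixtures of product distributions are learned without assumptions in [FM99, FOS08, CM19].

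Several of our steps adapt known ideas.

- Guessing a few parameters and exploiting low-rank second moments follows [FOS08].
- Belkin and Sinha [BS10] used real algebraic geometry to turn exact statements about mixtures into polynomial rates.
- Our predictor is a robust form of the one-inclusion algorithm [HLW94, DS14].
- The combination of minimax with a dual VC bound is due to Moran and Yehudayoff [MY16].

The main new ingredient is Proposition 3.

## 4 Algorithm

Let $D$ be as in Proposition 3 and put $L=D+1$. Fix a multiple $d$ of $10$ with $\binom{d/10}{L}>d^D$.

Let $\mathcal Z$ be the set of configurations with $d$ blocks, each model being represented by its vector of probabilities. Every model can be realized on a tree whose internal nodes have degree $3$, and there are finitely many such trees on $2d$ leaves. So $\mathcal Z$ is a finite union of polynomial images of polytopes, and is compact and semialgebraic.

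For $z\in\mathcal Z$, let $\mathrm{view}_t(z)$ be the vector consisting of $w$, the mixture, and the $k$ component marginals on the blocks other than $t$. Given $\gamma,\eta>0$, call $z'$ a *rival of $z$ at $t$* if

$$\|\mathrm{view}_t(z)-\mathrm{view}_t(z')\|\le2\eta\qquad\text{and}\qquad\|\mathrm{val}_t(z)-\mathrm{val}_t(z')\|>\gamma .$$

Define $\mathcal Z_0=\mathcal Z$ and

$$\mathcal Z_{r+1}=\{z\in\mathcal Z_r:\ z\text{ has a rival in }\mathcal Z_r\text{ at }t\text{ for at least }d/10\text{ blocks }t\}.$$

The tolerance $\eta=\gamma^{O_k(1)}$ and the constant $m$ below are fixed in Section 7.

> **Algorithm 1: Predict.** The input is a vector $v$ in the format of $\mathrm{view}_d$.
>
> 1. Find the largest $r<L$ such that some $z\in\mathcal Z_r$ has $\|\mathrm{view}_d(z)-v\|\le\eta$. If there is none, return $0$.
> 2. Return a point of $\gamma\mathbb Z^k$ within $\gamma$ of $\mathrm{val}_d(z)$ for such a $z$.

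An *anchor* is a sequence of $d-1$ ordered pairs, each consisting of two distinct leaves.

> **Algorithm 2: List.** The input is the marginals of $P$ on at most $2d$ leaves, within $\eta$.
>
> 1. Enumerate all sequences of anchors $A_1,\dots,A_m$. On a grid of spacing $\eta$, also enumerate a probability vector $\hat w$ and a guess for the marginal of each component on each anchor.
> 2. For each choice, each pair $p$ and each $s\le m$, run Predict on $\hat w$, the given marginal of $P$ on $(A_s,p)$, and the guesses for $A_s$.
> 3. Let $y(p)$ be the coordinatewise median of the $m$ predictions. Add $(\hat w,y)$ to the list.

The learner of Theorem 2 fits a model to each matrix $y_\ell/\hat w_\ell$. It then uses fresh samples to select among the resulting mixtures.

## 5 Moments and Paths in a Single Tree

For a set $S$ of leaves of even size, its *join* $J(S)$ is the set of edges that have an odd number of elements of $S$ on each side. If $S$ is split into pairs in any way, $J(S)$ is contained in the union of the paths joining the pairs. Two leaves are *correlated* if $\mu(uv)\ne0$.

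**Lemma 4.** *Every model satisfies the following, for even sets $S,S'$.*

1. *$|\mu(S)\mu(S')|\le|\mu(S\triangle S')|$. If $J(S)\cap J(S')=\emptyset$, then $\mu(S)\mu(S')=\mu(S\triangle S')$.*
2. *There are signs $\sigma_v$, independent of $S$, with $\mu(S)\prod_{v\in S}\sigma_v\ge0$.*
3. *Being correlated is transitive.*

*Proof.* The product $\prod_{v\in S}x_v$ equals the product of the edge variables over $J(S)$. So $\mu(S)=\prod_{e\in J(S)}\theta_e$. Part 1 follows from $J(S\triangle S')=J(S)\triangle J(S')$. For part 2, let $\sigma_v=-1$ exactly when the path from the root to $v$ has an odd number of negative weights. For part 3, two leaves are correlated exactly when the path between them has no edge of weight $0$. ∎

**Lemma 5.** *For four leaves $a,b,c,f$, put $X=\mu(ab)\mu(cf)$, $Y=\mu(ac)\mu(bf)$ and $Z=\mu(af)\mu(bc)$. Say that $X$ dominates if $|X|>\max(|Y|,|Z|)$.*

1. *$X$ dominates if and only if $X\neq0$ and some edge with $|\theta_e|<1$ separates $\{a,b\}$ from $\{c,f\}$.*
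2. *If $X$ does not dominate, it is determined by $Y$ and $Z$.*
3. *In every case, $X$ is determined by $Y$, $Z$ and $\mu(abcf)$.*

*Proof.* One of the three pairings has edge-disjoint paths, and its product is $\mu(abcf)$. The other two products both equal $\rho\,\mu(abcf)$, where $\rho\in[0,1]$ is the product of $\theta_e^2$ over the edges separating the two pairs of that pairing. This gives part 1.

If $Y\ne Z$, then $X$ is whichever of them has the smaller absolute value. If $Y=Z$, then $X=\mu(abcf)$, and also $X=Y$ unless $X$ dominates. ∎

We root each tree and order its leaves by depth-first search. The leaves below any edge then form an interval. A sequence of leaves is *monotone* in the tree if it is increasing or decreasing in this order.

**Lemma 6.**

1. *If $v_1,v_2,\dots$ is monotone, each edge lies on at most two of the paths from $v_r$ to $v_{r+1}$.*
2. *Let $F_1,\dots,F_N$ be sets of edges, each a union of at most $s$ paths, with each edge in at most $s$ of the sets. Then at most $2s^2N$ pairs of these sets intersect.*

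*Proof.* A monotone sequence enters and leaves an interval at most once, which gives part 1.

For part 2, split each path into at most two descending paths. If two descending paths share an edge, the lower of their top edges lies on both. Each set has at most $2s$ top edges, and each of these lies in at most $s$ sets. ∎

## 6 Proof of Proposition 3

Suppose that the movable sets of some configuration shatter $D$ blocks. Marginalizing to these blocks gives a configuration $z=(w,\alpha_1,\dots,\alpha_k)$ in which every set is movable. This property survives deleting further blocks. Components of weight zero play no role, so we assume that all $w_\ell>0$.

We derive a contradiction for large $D$. We will repeatedly pass to a subfamily whose size tends to infinity with the size of the original family, at a rate depending only on $k$. We call such subfamilies *large*.

### 6.1 Choosing the set to be moved

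Fix a tree $T_\ell$ for each $\alpha_\ell$. By the Erdős–Szekeres theorem and the pigeonhole principle, pass to a large subsequence of blocks such that, for every $\ell$:

- **(a)** the sequences $(i_t)$ and $(j_t)$ are monotone in $T_\ell$;
- **(b)** all $i_t$ have the same sign in Lemma 4(2) for $\alpha_\ell$, and so do all $j_t$;
- **(c)** under $\alpha_\ell$, the $i_t$ are pairwise correlated or pairwise uncorrelated, and likewise the $j_t$;
- **(d)** $\alpha_\ell(i_tj_t)$ is zero for all $t$ or nonzero for all $t$.

Cut the sequence into *windows* of $h=8k+3$ consecutive blocks. A *pattern* $B$ is a subset of the $2h$ leaf positions of a window that contains an even number of $i$'s and an even number of $j$'s. Write $B(W)$ for the corresponding leaves in window $W$, and $B(W,W')=B(W)\cup B(W')$. By (b),

$$\alpha_\ell(B(W))\ge0. \tag{1}$$

In $T_\ell$, the join of $B(W)$ lies in the union of the paths between consecutive $i$'s and between consecutive $j$'s of $W$. By (a) and Lemma 6, among $N$ windows only $O_k(N)$ pairs have intersecting unions in some $T_\ell$. Keep a large family of windows with no such pair. Then, for $W\ne W'$,

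$$\alpha_\ell(B(W,W'))=\alpha_\ell(B(W))\,\alpha_\ell(B(W')). \tag{2}$$

Let $a_B(W,W')=(\alpha_\ell(B(W,W')))_{\ell\le k}\in\mathbb R^k$. We thin the family once more so that, for all $B$ and all windows $W_1<\dots<W_{2k}<W<W'$,

$$a_B(W,W')\in\mathrm{span}\{a_B(W_{2s-1},W_{2s}):s\le k\}. \tag{3}$$

To do so, fix $B$. Color each increasing $(2k+2)$-tuple of windows by the least $r\le k+1$ such that the vector of its $r$-th consecutive pair lies in the span of the vectors of the earlier pairs. Ramsey's theorem gives a large family with a single color $r$. Discard its last $2k$ windows. Now (3) follows by considering $W_1,\dots,W_{2r-2},W,W'$, padded with discarded windows. Repeat for each $B$.

Call the first half of the remaining windows *pinned* and the second half *free*. Let $S$ consist of the blocks at even positions within the free windows. Since $S$ is movable, there is a configuration $z'=(w,\beta_1,\dots,\beta_k)$ as in Definition 2. Fix a tree $T'_\ell$ for each $\beta_\ell$.

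### 6.2 Agreement on pairs of windows

**Lemma 7.** *There is a large family of free windows in which $\beta_\ell(B(W,W'))=\alpha_\ell(B(W,W'))$ for all $\ell$, all $B$ and all $W\ne W'$.*

*Proof.* By Ramsey's theorem, applied once per pattern, it suffices to prove the following. For fixed $B$, every sufficiently large family of free windows contains two windows for which the equality holds for all $\ell$.

Let $N$ be a large constant. By Erdős–Szekeres, the given family contains windows $W_1<\dots<W_{2N}$ along which each of the $2h$ leaf positions is monotone in every $T'_\ell$. Call the sets $B(W_{2r-1},W_{2r})$ the *free sets*. Obtain $N$ *pinned sets* from the pinned windows in the same way.

In $T'_\ell$, the join of each of these $2N$ sets lies in the union of the $2h$ paths between corresponding leaves of its two windows. By Lemma 6(1), each edge lies in at most $8h$ of these unions. By Lemma 6(2), only $O_k(N)$ pairs of the sets have intersecting joins in some $T'_\ell$.

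Choose $k$ pinned sets and $k+1$ free sets at random. The expected number of intersecting pairs among them is $O_k(1/N)$. So for large $N$, some choice has pairwise disjoint joins in every $T'_\ell$. The joins are also pairwise disjoint in every $T_\ell$, by the choice of windows.

Let $a_r,b_r\in\mathbb R^k$ be the vectors of moments of the $r$-th chosen free set under the $\alpha_\ell$ and under the $\beta_\ell$. The $s$-th chosen pinned set avoids $S$, so it has the same vector $c_s$ under both. Put $\langle u,v\rangle=\sum_\ell w_\ell u_\ell v_\ell$, which is an inner product.

The two mixtures give the same moment to the union of any two chosen sets. By Lemma 4(1),

$$\langle a_r,c_s\rangle=\langle b_r,c_s\rangle,\qquad\langle a_r,a_{r'}\rangle=\langle b_r,b_{r'}\rangle\quad(r\ne r').$$

The first equation says that $u_r=b_r-a_r$ is orthogonal to every $c_s$. By (3), it is then orthogonal to every $a_{r'}$. Expanding the second equation now gives $\langle u_r,u_{r'}\rangle=0$. Among $k+1$ pairwise orthogonal vectors in $\mathbb R^k$, one is zero. ∎

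### 6.3 Agreement on a single window

**Lemma 8.** *Some free window $W$ has $\beta_\ell(B(W))=\alpha_\ell(B(W))$ for all $\ell$ and $B$.*

*Proof.* In the family of Lemma 7, Lemma 4(1) together with (1) and (2) gives

$$|\beta_\ell(B(W))|\,|\beta_\ell(B(W'))|\le\alpha_\ell(B(W))\,\alpha_\ell(B(W')).$$

So for each $\ell$ and $B$, at most one window has $|\beta_\ell(B(W))|>\alpha_\ell(B(W))$. Since the family is large, some window has $\beta_\ell(B(W))\le\alpha_\ell(B(W))$ for all $\ell$ and $B$. The two sides have the same $w$-weighted sum over $\ell$, and all weights are positive. Hence they are equal. ∎

### 6.4 Agreement on individual blocks

Number the blocks of this window $1,\dots,h$. Fix $\ell$ and write $\alpha=\alpha_\ell$ and $\beta=\beta_\ell$. These models agree on all patterns. They also agree on all sets of leaves from odd blocks, since those blocks are outside $S$.

**Lemma 9.** *For all but at most two even $t$, we have $\beta(i_tj_1)=\alpha(i_tj_1)$. The same holds for the pairs $i_1j_t$.*

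*Proof.* By symmetry we prove the first claim. Pairs of $i$'s are patterns, so $\alpha$ and $\beta$ agree on them. We use (c) and transitivity.

If the $i$'s are pairwise uncorrelated, then in each model $j_1$ is correlated with at most one of them, and the claim follows. If they are pairwise correlated and $\alpha(i_1j_1)=\beta(i_1j_1)=0$, then $j_1$ is correlated with none of them in either model.

In the remaining case, all correlations among $i_1,\dots,i_h,j_1$ are nonzero in both models. For even $t$ and $\mu\in\{\alpha,\beta\}$, consider

$$X=\mu(i_tj_1)\mu(i_{t-1}i_{t+1}),\qquad Y=\mu(i_ti_{t-1})\mu(j_1i_{t+1}),\qquad Z=\mu(i_ti_{t+1})\mu(j_1i_{t-1}).$$

The numbers $Y$, $Z$ and $\mu(i_{t-1}i_{t+1})\neq0$ are the same for both models. By Lemma 5(2), so is $\mu(i_tj_1)$, unless $X$ dominates in one of the models. It remains to show that, in each model, $X$ dominates for at most one $t$.

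Suppose that it dominates for $t$. By Lemma 5(1), the tree of $\mu$ has an edge $e$ with $|\theta_e|<1$ that separates $\{i_t,j_1\}$ from $\{i_{t-1},i_{t+1}\}$.

We claim that no other $i_u$ lies on the same side of $e$ as $i_t$. Otherwise $\mu(i_ti_u)\mu(i_{t-1}i_{t+1})$ would dominate on these four $i$'s. It would then also dominate for $\alpha$, so an edge of $T_\ell$ would separate $\{i_t,i_u\}$ from $\{i_{t-1},i_{t+1}\}$. This contradicts (a), since an interval containing either pair meets the other.

Thus $e$ separates $\{i_t,j_1\}$ from all the other $i$'s. If this happened for two indices $t$ and $t'$, the tree would have edges realizing two different splits of $\{i_t,i_{t'},i_1,j_1\}$ into pairs, which is impossible. ∎

**Lemma 10.** *For all but at most four even $t$, we have $\beta(i_tj_t)=\alpha(i_tj_t)$.*

*Proof.* First suppose $\alpha(i_1j_1)\ne0$. Let $t$ be even and not an exception in Lemma 9. The two models agree on

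$$\mu(i_1i_t)\mu(j_1j_t),\qquad\mu(i_tj_1)\mu(i_1j_t),\qquad\mu(i_1j_1i_tj_t).$$

By Lemma 5(3), they agree on $\mu(i_tj_t)\mu(i_1j_1)$, and hence on $\mu(i_tj_t)$.

Now suppose $\alpha(i_1j_1)=0$. By (d), $\alpha(i_tj_t)=0$ for all $t$. If the $i$'s are pairwise correlated and so are the $j$'s, then $\beta(i_1j_1)=0$ and transitivity give $\beta(i_tj_t)=0$ for all $t$.

Otherwise, say that the $i$'s are pairwise uncorrelated. Let $t\ne s$ have $\beta(i_tj_t)\ne0$ and $\beta(i_sj_s)\ne0$. By Lemma 4(1),

$$\alpha(i_tj_ti_sj_s)=\beta(i_tj_ti_sj_s)\ne0 .$$

The left side equals one of the three products of pairs. Since $\alpha(i_ti_s)=\alpha(i_tj_t)=0$, we get $\alpha(i_tj_s)\ne0$. Three such indices $t,t',s$ would make both $i_t$ and $i_{t'}$ correlated with $j_s$, and so with each other. Hence $\beta(i_tj_t)\ne0$ for at most two indices $t$. ∎

The window has $4k+1$ even blocks. By Lemma 10, one of them has $\beta_\ell(i_tj_t)=\alpha_\ell(i_tj_t)$ for every $\ell$. This block is in $S$ and its value is unchanged, contradicting Definition 2. Proposition 3 follows. ∎

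## 7 Proof of Theorem 1

We use four standard results.

- **Łojasiewicz inequality** [BCR98, Corollary 2.6.7]. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|^N\le C|f|$ for some $N$ and $C$.
- **Quantifier elimination** [BCR98]. Every first-order formula over the reals is equivalent to a Boolean combination of polynomial inequalities.
- **Sign patterns** [W68, PR93]. For fixed $q$ and fixed degree, $M$ real polynomials in $q$ variables realize $O(M^q)$ patterns in $\{-,0,+\}^M$.
- **Uniform convergence** [VC71]. For a set system of VC dimension $V$ and any distribution, there is a multiset of $O(V+1)$ points on which the frequency of every set is within $1/10$ of its probability.

### 7.1 Correctness of the predictor

**Lemma 11.** *There are $N$ and $C$, depending only on $k$, such that $\mathcal Z_L=\emptyset$ whenever $\eta\le\gamma^N/(2C)$.*

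*Proof.* Put $b=d/10$. A *scheme* is a complete $b$-ary tree of depth $L$ whose edges are labeled by blocks, with distinct labels on the edges from a node to its children. There are finitely many schemes.

Fix a scheme, and assign a configuration in $\mathcal Z$ to each node. For an edge labeled $t$, compare $\mathrm{view}_t$ and $\mathrm{val}_t$ at its two ends. Let $f$ be the largest distance between views and $g$ the smallest distance between values, over all edges.

We claim that $f=0$ implies $g=0$. Suppose that $f=0$ and $g>0$, and follow a path from the root to a leaf whose $L$ labels are distinct. A step labeled $t$ preserves the weights, the mixture, and the component marginals outside block $t$. It changes the value of block $t$ and of no other block. So the set of labels on the path is movable for the root configuration.

These paths have at least $b(b-1)\cdots(b-L+1)$ different label sequences. They therefore give at least $\binom bL>d^D$ movable sets. By Proposition 3 and the Sauer–Shelah lemma, there are at most $d^D$. This proves the claim.

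By the Łojasiewicz inequality, $g^N\le Cf$. Since $g\le2$, we can take the same $N$ and $C$ for all schemes.

If $z\in\mathcal Z_L$, unfolding the definition gives a scheme and an assignment rooted at $z$ in which each child is a rival of its parent. Then $f\le2\eta$ and $g>\gamma$, so $\gamma^N<2C\eta$. ∎

Fix such an $\eta=\gamma^{O_k(1)}$, with $\eta\le\gamma$ and $1/\eta$ an integer. The *level* of $z$ is the largest $r$ with $z\in\mathcal Z_r$. Block $t$ is *safe* for a configuration $z$ of level $r$ if $z$ has no rival at $t$ in $\mathcal Z_r$. Since $z\notin\mathcal Z_{r+1}$, fewer than $d/10$ blocks are unsafe. These notions are equivariant under permutations of the blocks.

**Lemma 12.** *If block $d$ is safe for $z$ and $\|v-\mathrm{view}_d(z)\|\le\eta$, then $\mathrm{Predict}(v)$ is within $2\gamma$ of $\mathrm{val}_d(z)$. Predict runs in time polynomial in $1/\gamma$ and the bit length of its input.*

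*Proof.* The configuration $z$ is eligible in step 1, so the chosen configuration $z'$ has level at least that of $z$. Their views are within $2\eta$. Since block $d$ is safe, $z'$ is not a rival, so their values are within $\gamma$. Rounding adds at most $\gamma$.

For each $r$, the conditions tested in the two steps are first-order formulas in $v,\gamma,\eta$ and the output point. The formulas depend only on $k$. After quantifier elimination, each test evaluates a fixed list of polynomials. There are $O(1/\gamma)^k$ output points to try. ∎

### 7.2 Constantly many anchors suffice

Fix a decomposition $P=\sum_\ell w_\ell\mu_\ell$. An anchor $A$ followed by a pair $p$ defines a configuration $z(A,p)\in\mathcal Z$. Say that $A$ *serves* $p$ if block $d$ is safe for $z(A,p)$. Let $R_p$ be the set of anchors that serve $p$.

**Lemma 13.** *The set system $\{R_p\}_p$ has VC dimension $O_k(1)$.*

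*Proof.* Take anchors $A_1,\dots,A_M$, and let $U$ be the set of leaves they use, so that $|U|\le2dM$. We may assume that the tree of each $\mu_\ell$ has maximum degree $3$. Restrict it to $U$ and suppress nodes of degree $2$, multiplying weights. The resulting tree has $O_k(M)$ edges.

The law under $\mu_\ell$ of $U$ together with the two leaves of $p$ is obtained from this tree by twice subdividing an edge and attaching a pendant edge. This includes the case where a leaf of $p$ duplicates a leaf of $U$. There are $O_k(M^2)$ possible shapes, and at most six edge weights depend on $p$.

Fix the shapes for all $k$ components, in one of $O_k(M^{2k})$ ways. The coordinates of all $z(A_s,p)$ are then polynomials of bounded degree in $6k$ real parameters. By quantifier elimination, safety is a Boolean combination of $O_k(1)$ polynomial inequalities in $z$ of degree $O_k(1)$, uniformly in $\gamma$ and $\eta$.

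By the bound on sign patterns, the sets $R_p$ cut out $O_k(M^{8k})$ subsets of $\{A_1,\dots,A_M\}$. This is less than $2^M$ once $M$ exceeds a constant depending on $k$. ∎

**Lemma 14.** *There are $m=O_k(1)$ anchors, with repetitions allowed, such that every pair is served by at least $4/5$ of them.*

*Proof.* Let $\nu$ be any distribution on pairs. Draw $d$ independent pairs from $\nu$. By exchangeability, the last block is safe with probability at least $9/10$. So some anchor serves a set of pairs of $\nu$-measure at least $9/10$.

By the minimax theorem, there is a distribution on anchors that gives every $R_p$ probability at least $9/10$. Now apply Lemma 13 and uniform convergence. The sample size $m$ can be chosen as a function of $k$ alone. ∎

### 7.3 Concluding the proof

One iteration of Algorithm 2 uses the anchors of Lemma 14, with $\hat w$ and all guessed marginals within $\eta$ of the truth. In that iteration, the input to Predict for $(A_s,p)$ is within $\eta$ of $\mathrm{view}_d(z(A_s,p))$. By Lemma 12, for every $p$, at least $4/5$ of the predictions are within $2\gamma$ of $(w_\ell\mu_\ell(p))_\ell$. So is their median.

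The list does not depend on the decomposition that we fixed, so it works for all decompositions. There are at most $n^{2dm}(2/\eta)^{O_k(1)}$ iterations, each taking polynomial time. Replacing $\gamma$ by $\gamma/2$ and taking $C_k$ large enough proves Theorem 1. ∎

## 8 Proof of Theorem 2

We use two known algorithms. The first is the unknown-topology learner of [CDDK23, Theorem 2 and its proof]. That learner and its analysis use the samples only through approximate pairwise correlations.

**Fact 15** [CDDK23]. *There are a constant $c\in(0,1]$ and a polynomial-time algorithm with the following guarantee. Given $\zeta\in(0,1)$ and numbers within $c\zeta^3/n^7$ of the pairwise correlations of a model $\mu$ on $n$ leaves, it outputs a model $\nu$ with $\mathrm{TV}(\mu,\nu)\le\zeta$.*

**Fact 16** (Scheffé tournament [DL01, Chapter 6]). *Suppose that $M$ distributions can be efficiently sampled and evaluated, and one of them is within $\zeta$ of $P$ in total variation. With $\mathrm{poly}(M,1/\zeta)\log(1/\delta)$ samples and evaluations, one can select one within $O(\zeta)$ of $P$, with probability $1-\delta$.*

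**Ising mixtures.** Let $\zeta$ be a small constant multiple of $\epsilon$, and put

$$\gamma_0=c\zeta^3/n^7,\qquad\tau=\zeta/k,\qquad\gamma=\tau\gamma_0/2 .$$

Estimate the required marginals and compute the list of Theorem 1.

For each candidate $(\hat w,y)$ and each $\ell$ with $\hat w_\ell\ge\tau$, apply Fact 15 to $y_\ell/\hat w_\ell$ to obtain a model $\nu_\ell$. If $\hat w_\ell<\tau$, or if no model is returned within the time bound, let $\nu_\ell$ be uniform. Form the mixture $\sum_\ell\hat w_\ell\nu_\ell$.

Consider the candidate that approximates the true decomposition. Whenever $\hat w_\ell\ge\tau$,

$$|y_\ell(ij)/\hat w_\ell-\mu_\ell(ij)|\le2\gamma/\tau=\gamma_0 ,$$

so $\mathrm{TV}(\mu_\ell,\nu_\ell)\le\zeta$. Therefore

$$\mathrm{TV}\Big(P,\sum_\ell\hat w_\ell\nu_\ell\Big)\le k\gamma+\sum_\ell\hat w_\ell\,\mathrm{TV}(\mu_\ell,\nu_\ell)\le k\gamma+\zeta+k\tau\le3\zeta .$$

Each candidate mixture can be sampled directly and evaluated by dynamic programming on its trees. Fact 16 completes the proof.

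**Jukes–Cantor mixtures.** Identify the four states with $\{\pm1\}^2$. An edge of weight $\theta_e$ multiplies the state by a random element whose three nontrivial characters all have mean $\theta_e$. This has two consequences.

- The first coordinates of the leaves follow the Ising model with weights $\theta_e$.
- Let $x,x',x''$ be independent samples of an Ising model with weights $\lambda_e$. Then $(x_vx''_v,\;x'_vx''_v)_v$ follows the Jukes–Cantor model with weights $\lambda_e^2$.

Run Theorem 1 on the first coordinates, with $\gamma=\tau\gamma_0^2/2$. For the correct candidate and $\hat w_\ell\ge\tau$, the matrix $y_\ell/\hat w_\ell$ is within $\gamma_0^2$ of the path products of the weights $\theta_e$ in the $\ell$-th tree.

Replace negative entries by $0$ and take square roots. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the result is within $\gamma_0$ of the correlations of the Ising model with weights $\sqrt{\theta_e}$. Fact 15 returns a model within $\zeta$ of that one, say with weights $\lambda_e$.

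By the second consequence, the Jukes–Cantor model with weights $\lambda_e^2$ is within $3\zeta$ of the $\ell$-th component. The rest of the argument is unchanged. ∎

## 9 Information-Theoretic Limits of List Recovery

**The exponent must grow with $k$.** Let $r=\lfloor\log_2k\rfloor$ and choose $r$ disjoint pairs of leaves. Condition the uniform distribution on the $2^r$ possible values of their products. This writes it as a mixture of $2^r$ equally weighted models. For $\gamma<1/(2k)$, different choices of the pairs need different candidates. So every list satisfying Theorem 1 has $\Omega_k(n^{2r})$ entries.

**Symmetric edges are needed.** Let $n$ be odd, and let $P$ be uniform on the $n+1$ strings consisting of $t$ plus signs followed by $n-t$ minus signs. Every distribution on these strings is a two-state Markov chain. So each split of the strings into two halves writes $P$ as an equal mixture of two chains.

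For $1\le t<n$, the correlation of $x_t$ and $x_{t+1}$ in the first chain is $1-4/(n+1)$ if string $t$ is in its half, and $1$ otherwise. For $\gamma<1/(n+1)$, a list covering all these decompositions therefore has exponential size.

This example does not rule out learning mixtures of general two-state trees in total variation, which remains open.
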